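# On the Maximal Depth in Multiple-Output Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear regression with $m$ responses and $p$ regressors. Mizera (2002) proved that some fit always has depth at least $1/(mp+1)$. Bern and Eppstein (2002) conjectured that this value is optimal for their regression depth, which only examines one-dimensional projections of the response. We prove their conjecture up to a polylogarithmic factor whenever $p$ is at most a constant times $m/\log^4 m$. In particular, with a suitable split between covariates and responses, the depth that can be guaranteed for a regression flat in $\mathbb R^d$ is of order $d^{-2}$, up to logarithmic factors. For Mizera's own depth, we show that $1/(mp+1)$ is exactly optimal for all $m$ and $p$, and that three-dimensional projections already give this value. Both results remain valid when only distributions with a smooth positive density are allowed. The exact constant for one-dimensional projections is not determined here.

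*Key words:* Multiple-output regression, Regression depth, Centerpoint theorem, Sign changes, Total positivity

*2000 MSC:* 62H05, 62J05, 52A35

## 1. Introduction.

### 1.1. Central fits in multiple-output regression.

The directional approach to multiple-output quantile regression studies an $m$-variate response $\mathbf Y$ through its projections $\mathbf u'\mathbf Y$; see [6] and [13]. Paindaveine and Šiman [13] regress each projection on a $p$-variate vector $\mathbf X=(1,\mathbf W')'$ and intersect the resulting quantile halfspaces. They observe that the regions so obtained are non-empty up to order $1/(m+p)$, and they use them to assign a depth to *points* of the regression space.

One would also like to have a central *fit* $\mathbf y=\mathbb B'\mathbf x$, playing the role of a median. Each projection, taken separately, admits a fit with regression depth [16] at least $1/(p+1)$; see [1] and [11]. A single matrix $\mathbb B$, however, must serve all projections at once, through coefficients $\mathbb B\mathbf u$ that are linear in $\mathbf u$. This paper asks how much depth that requirement costs.

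### 1.2. Two depth concepts and a conjecture.

Bern and Eppstein [3] defined the regression depth of a $k$-flat in $\mathbb R^d$. In our notation, $k=p-1$ and $d=m+p-1$, and their depth is the smallest regression depth of a projection of the fit. They write $R(d,k)$ for the smallest constant such that any $n$ points admit a $k$-flat of depth at least $n/R(d,k)$. Their Conjecture 1 states that
$$R(d,k)=(k+1)(d-k)+1=mp+1. \tag{1.1}$$

For $k=0$, this is the centerpoint theorem [15]. For $k=d-1$, it is the theorem of [1] and [11]. Bern and Eppstein proved that $R(d,1)\le 2d-1$ and $R(3,1)=5$.

Mizera [11] introduced a smaller depth, the *tangent depth*, whose maximizers were later shown by Gao [5] to be minimax optimal under contamination. Mizera proved that its maximum is at least $1/(mp+1)$, which gives the inequality "$\le$" in (1.1).

The reverse inequality requires a data set on which *every* fit is shallow. It is not clear that such data sets exist. Although a fit has $mp$ parameters, a projection and a rotation of the fitted hyperplane have only $m+p-2$, which suggests that a depth of order $1/(m+p)$ might always be attainable. We know of no published lower bound on $R(d,k)$ that grows faster than linearly in $d$.

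### 1.3. Our contribution.

We obtain two results.

(i) For the tangent depth, the constant $1/(mp+1)$ is optimal for all $m$ and $p$ (Theorem 3.1). It remains optimal if only three-dimensional projections of the response are examined.

(ii) For the depth of Bern and Eppstein, (1.1) holds up to a polylogarithmic factor whenever $k+1\le d/(C\log^4 d)$, where $C$ is an absolute constant (Theorem 4.1 and Corollary 4.1). Hence $\max_k R(d,k)=d^{2-o(1)}$. In particular, the order $1/(m+p)$ available for points is not available for fits.

The second result is the main one. It rests on a statement about sign changes of functions under linear constraints (Theorem 4.2), which may be of independent interest.

Section 2 places both depths in a common framework. Section 3 treats the tangent depth, and Section 4 the depth of Bern and Eppstein. Section 5 lists what remains open. Proofs are collected in the Appendix.

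## 2. The projection and tangent regression depths.

Let $\mathrm P$ be the distribution of $(\mathbf W',\mathbf Y')'\in\mathbb R^{p-1}\times\mathbb R^m$, and let $\mathbf X=(1,\mathbf W')'$.

**Definition 2.1.** *For an integer $s\ge1$, the rank-$s$ regression depth of a $p\times m$ matrix $\mathbb B$ is*
$$RD_s(\mathbb B,\mathrm P):=\inf\big\{\mathrm P[\mathbf X'\mathbb U(\mathbf Y-\mathbb B'\mathbf X)\ge0]:\ \mathbb U\in\mathbb R^{p\times m},\ 1\le \operatorname{rank}\mathbb U\le s\big\}.$$

We call $\mathbf X'\mathbb U(\mathbf Y-\mathbb B'\mathbf X)$ a *test*, and its rank is that of $\mathbb U$. A test of rank $s$ involves only an $s$-dimensional projection of the response.

For $s=1$, the tests are the products $(\mathbf a'\mathbf X)\,\mathbf u'(\mathbf Y-\mathbb B'\mathbf X)$. The corresponding events are closed double wedges, bounded by a vertical hyperplane and by a hyperplane containing the fit. Thus $RD_1$ is the depth of [3], normalized by the sample size. We call it the *projection regression depth*. For $s\ge\min(m,p)$, we obtain the tangent depth of [11].

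We use the following non-degeneracy condition on the design.

ASSUMPTION (D). *$\mathrm P[\mathbf a'\mathbf X=0]=0$ for every $\mathbf a\ne\mathbf 0$.*

The quantity of interest is the depth that can always be guaranteed,
$$\tau_s(m,p):=\inf_{\mathrm P}\ \sup_{\mathbb B}\ RD_s(\mathbb B,\mathrm P),$$
where the infimum is over the distributions satisfying Assumption (D). It is non-increasing in $s$. The following bound is due to Mizera [11]; we include a short proof of the version we need.

**Proposition 2.1.** *For all $m,p,s\ge 1$, $\tau_s(m,p)\ge 1/(mp+1)$.*

Our examples are carried by curves. The next result shows that this is no restriction.

**Proposition 2.2.** *Let $\mathrm P$ satisfy Assumption (D), and let $\mathrm P_n$ be any distributions converging weakly to $\mathrm P$. Then*
$$\limsup_{n\to\infty}\ \sup_{\mathbb B}RD_s(\mathbb B,\mathrm P_n)\le\sup_{\mathbb B}RD_s(\mathbb B,\mathrm P).$$

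Convolving with a narrow Gaussian kernel shows that $\tau_s(m,p)$ is unchanged if only smooth positive densities are allowed. Large samples from such densities then provide examples in general position. In these samples, a vertical $k$-flat lies in a vertical hyperplane containing at most $k$ observations, so its depth is negligible. Therefore
$$R(d,k)\ge 1/\tau_1(d-k,k+1). \tag{2.1}$$

## 3. The tangent depth.

**Theorem 3.1.** *For all $m,p\ge1$ and all $s\ge\min(3,m,p)$,*
$$\tau_s(m,p)=\frac1{mp+1}.$$

Write $\mathcal P_j$ for the space of polynomials of degree at most $j$. The example is a polynomial regression, $\mathbf X=(1,t,\dots,t^{p-1})'$, whose first two responses are $t^p$ and $t^{p+1}$. For any fit with positive depth, the tests built on these two responses form a hyperplane of $\mathcal P_{2p}$. The fit thus determines a linear functional, much as two consecutive orthogonal polynomials determine a moment functional. Through this functional, the regression problem becomes a location problem in dimension $mp$, and we place the data near the vertices of a simplex.

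This argument adds tests together, which increases their rank. It therefore says nothing about $\tau_1$.

## 4. The projection regression depth.

### 4.1. The main result.

**Theorem 4.1.** *There is an absolute constant $C$ such that, whenever $m\ge2$ and $Cp(\log m)^4\le m$,*
$$\frac1{mp+1}\le\tau_1(m,p)\le\frac{C(\log m)^{84}}{mp}.$$

We have not tried to optimize the logarithmic exponents.

Bern and Eppstein [3] also ask for bounds on a Tverberg-type constant $T(d,k)$. This is the smallest constant such that any $n$ points can be split into $\lceil n/T(d,k)\rceil$ subsets, with one flat having non-zero depth in all of them. Such a flat has depth at least $n/T(d,k)$, so that $T(d,k)\ge R(d,k)$. Theorem 4.1 and (2.1) give the following.

**Corollary 4.1.** *There is an absolute constant $C$ such that, for $d\ge2$ and $k+1\le d/(C\log^4d)$,*
$$T(d,k)\ge R(d,k)\ge\frac{(k+1)(d-k)}{C(\log d)^{84}}.$$
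*Together with Mizera's bound, this yields $\max_kR(d,k)=d^{2-o(1)}$.*

### 4.2. A problem on sign changes.

For a $\{-1,1\}$-valued function $\sigma$ on a subset of $\mathbb R$, let $\operatorname{var}(\sigma)$ be its number of sign changes. If $\operatorname{var}(\sigma)\le j$, then $\sigma$ agrees, outside a finite set, with the sign of a non-zero element of $\mathcal P_j$. Also, $\operatorname{var}(\sigma\sigma')\le\operatorname{var}(\sigma)+\operatorname{var}(\sigma')$.

Any $p$ homogeneous linear constraints are satisfied by some non-zero element of $\mathcal P_p$, hence by a function with at most $p$ sign changes. The Hobby–Rice theorem [7] is a classical result of this kind. In polynomial regression, a fit is shallow when one can do with *one sign change fewer*, outside a small set.

**Theorem 4.2.** *Let $p\ge1$ and $\lambda\ge10^4$ be integers, and let $b$ be a power of two with $2\lambda^3pb\le2^{\lambda/4}$. There is a space $\mathcal Y$ of bounded, piecewise polynomial functions on $[0,1)$, with*
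$$\dim\mathcal Y\le3\lambda^4p+40\lambda^{84}b,$$
*that has the following property. For every linear map $\Phi:\mathcal Y\to\mathbb R^p$, there exist $f\in\ker\Phi$ and a sign function $\sigma$ with $\operatorname{var}(\sigma)\le p-1$ such that*
$$\operatorname{Leb}\{t:\sigma(t)f(t)\le0\}<\frac1{pb}.$$

The point is that $p$ and $b$ are added in the dimension but multiplied in the error.

To define $\mathcal Y$, put $\ell:=\lambda^3$ and $\Lambda:=\lambda^{32}$, and fix a prime $q\in[\lambda^{21},2\lambda^{21}]$. Define $j_0$ and $J$ by
$$\ell p<2^{j_0}\le2\ell p,\qquad 2^J=2^{j_0}b,$$
so that $J\le\lambda/4$. The *cells of level $j$* are the intervals $[i2^{-j},(i+1)2^{-j})$ in $[0,1)$. Cells of level $J$ are called *atoms*. At each level, assign to the cells $c$ distinct polynomials $Q_c$ of degree less than $\lambda$ over the field $\mathbb F_q$, as in the codes of Kautz and Singleton [9].

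Then $\mathcal Y$ is spanned by the following functions.

- **(a)** The elements of $\mathcal P_p$.
- **(b)** For each $j_0\le j\le J$, the step functions whose value on the $i$th cell of level $j$ is a real polynomial in $i$ of degree less than $2\ell p$.
- **(c)** The analogous step functions of level $J$, with degree less than $2\Lambda b$.
- **(d)** For each $j_0\le j\le J$, each $1\le l\le2^{J-j}$ and each $(x,y,x',y')\in\mathbb F_q^4$, the indicator of the union of the $l$th atoms of those cells $c$ of level $j$ that satisfy $Q_c(x)=y$ and $Q_c(x')=y'$.

The dimension is at most $(p+1)+2\lambda\ell p+2\Lambda b+2q^4b$, which is within the announced bound. By interpolation, (b) provides arbitrary values on any $2\ell p$ cells of a given level, and (c) on any $2\Lambda b$ atoms.

### 4.3. Reduced problems.

The proof repeatedly discards parts of $[0,1)$, which leads to the following notion.

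**Definition 4.1.** *A problem is a quadruple $(A,r,\varepsilon,\Phi)$, where $A$ is a union of atoms, $1\le r\le p$, the function $\varepsilon:A\to\{-1,1\}$ is constant on atoms with $\operatorname{var}(\varepsilon)\le p-r$, and $\Phi:\mathcal Y|_A\to\mathbb R^r$ is linear. Its cost is*
$$\inf\big\{\operatorname{Leb}\{t\in A:\varepsilon\sigma f\le0\}:\ f\in\ker\Phi,\ \operatorname{var}(\sigma)\le r-1\big\},$$
*which is zero if $A=\emptyset$. The problem is of level $j$ if $A$ is a union of cells of level $j$, the function $\varepsilon$ is constant on each of them, and their indicators belong to $\mathcal Y|_A$.*

For a problem of level $j$, we identify $A$ with its ordered set of cells, and $|\cdot|$ counts cells. Put $\mathbf v_c:=\Phi(\varepsilon\mathbb I_c)$ and, for $T,U\subset A$,
$$\operatorname{rk}(T):=\dim\operatorname{span}\{\mathbf v_c:c\in T\},\qquad \kappa(U):=r-\operatorname{rk}(A\setminus U).$$
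Thus $\kappa(U)$ counts the constraints that involve no cell outside $U$.

A cell $c\in T$ is a *coloop* of $T$ if $\operatorname{rk}(T\setminus\{c\})<\operatorname{rk}(T)$. The set $T$ is *cyclic* if it has no coloop. Removing all coloops from a set leaves a cyclic set.

The first lemma says that a cyclic set can be discarded, at the price of one sign change for each constraint removed.

**Lemma 4.1.** *In a problem of level $j$, let $F$ be cyclic with $\operatorname{rk}(F)<r$. Then there is a problem of level $j$ on $A'=A\setminus F$, with $r'=r-\operatorname{rk}(F)$, whose cost is at least that of the original problem. For $T,U\subset A'$, it satisfies*
$$\operatorname{rk}'(T)=\operatorname{rk}(T\cup F)-\operatorname{rk}(F),\qquad\kappa'(U)=\kappa(U).$$

**Lemma 4.2.** *(i) Every problem has cost at most $\operatorname{Leb}(A)/(r+1)$. (ii) Every problem of level $J$ has cost at most $2^{-J}$.*

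When the constraints concentrate on few cells, we discard the other cells and move to a finer level. Otherwise, we reach the situation covered by the last lemma, which is the core of the proof.

**Lemma 4.3.** *Consider a problem of level $j\in\{j_0,\dots,J\}$ with $n\le2\ell p$ cells. Assume that*

1. *$\rho:=r/n$ belongs to $[1/(4\ell),1/\ell]$;*
2. *$\kappa(U)\le r(|U|/n)^{1+1/\lambda}$ for all $U\subset A$;*
3. *$\kappa(U)=0$ whenever $|U|\le\Lambda$.*

*Then its cost is at most $2\lambda2^{-J}$.*

The idea is to split $A$ into $r+1$ blocks with alternating signs, and to take a combination of the functions (d) that has narrow spikes of the same signs. We then add step functions on the blocks in order to meet the $r$ constraints. This can be done with exactly one block changing sign. A sign change is saved, and only the spikes of that block are lost.

Two devices in the proof are adapted from graph theory: passing to a substructure with slight expansion, as in [10], and pruning it, as in [17].

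## 5. Final comments.

Theorem 3.1 settles the problem for tests of rank three or more. For rank one, Theorem 4.1 determines the order of magnitude only up to logarithmic factors, so it does not prove the equality (1.1). It also does not cover designs in which $p$ exceeds a constant times $m/\log^4m$. That restriction comes from the step functions (b), whose number must exceed the number of constraints. Whether $\tau_1(m,p)$ is of order $1/(mp)$ when $p$ is much larger than $m$ remains open.

## A. Appendix.

PROOF OF PROPOSITION 2.1. It suffices to treat the tangent depth. Put $N:=mp+1$ and assume that every $\mathbb B$ has depth less than $1/N$. Then
$$\mathcal U(\mathbb B):=\{\mathbb U:\mathrm P[\mathbf X'\mathbb U(\mathbf Y-\mathbb B'\mathbf X)<0]>1-1/N\}$$
is non-empty, and $\{(\mathbb B,\mathbb U):\mathbb U\in\mathcal U(\mathbb B)\}$ is open by Fatou's lemma. Any $N$ tests from $\mathcal U(\mathbb B)$ are simultaneously negative somewhere. By Carathéodory's theorem, the convex hull of $\mathcal U(\mathbb B)$ therefore misses zero.

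For $\|\mathbb B_0\|=1$, the probability $\mathrm P[\mathbf X'\mathbb B_0\mathbf Y<z\|\mathbb B_0'\mathbf X\|^2]$ increases to one as $z\to\infty$, and it is lower semicontinuous in $\mathbb B_0$. By compactness, $\mathbb B\in\mathcal U(\mathbb B)$ whenever $\|\mathbb B\|$ is large enough. A partition of unity now gives a continuous, nowhere vanishing vector field on $\mathbb R^{p\times m}$ that equals the identity outside a ball. This contradicts Brouwer's theorem. □

PROOF OF PROPOSITION 2.2. Let $V_{\mathbb B}$ be the $m$-dimensional space of linear forms $(\mathbf x,\mathbf y)\mapsto\mathbf u'(\mathbf y-\mathbb B'\mathbf x)$. The tests in Definition 2.1 are the non-zero forms $h=\sum_{i\le s}g_if_i$, with $g_i$ linear in $\mathbf x$ and $f_i\in V_{\mathbb B}$.

Take any sequence $\mathbb B_n$. Every subsequence has a further subsequence along which $V_{\mathbb B_n}$ converges to some $m$-dimensional space $V$. A test $h$ built on $V$ is then a limit of tests $h_n$ built on $V_{\mathbb B_n}$. The law of $h_n$ under $\mathrm P_n$ converges to that of $h$ under $\mathrm P$, so
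$$\limsup RD_s(\mathbb B_n,\mathrm P_n)\le\mathrm P[h\ge0].$$
If $V=V_{\mathbb B}$ for some $\mathbb B$, take the infimum over $h$. Otherwise, $V$ contains a non-zero form $g$ depending on $\mathbf x$ only, and $h=-g^2$ gives the bound zero. □

PROOF OF THEOREM 3.1. By Proposition 2.1, it suffices to construct a distribution for which every fit has rank-three depth at most $1/N$, where $N=mp+1$. Let $\mathbf X=(1,t,\dots,t^{p-1})'$, where $t$ has a density. Then Assumption (D) holds.

For $m=1$, take $Y=t^p$. Any residual has at most $p$ sign changes. If it has exactly $p$, reverse its sign on the least probable of its $p+1$ intervals of constant sign. In all cases, we obtain a non-zero element of $\mathcal P_{p-1}$ whose sign is opposite to that of the residual with probability at least $p/(p+1)$.

Let now $m\ge2$. Choose distinct reals $t_1,\dots,t_N$. Partition their indices into a set $\mathcal I_0$ of size $2p+1$ and sets $\mathcal I_3,\dots,\mathcal I_m$ of size $p$. Let $L_i$ be the Lagrange polynomial of $t_i$ with respect to the nodes in its own index set. Fix $M\ge\max_{i,k}|L_i(t_k)|$.

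Take disjoint open intervals $C_i\ni t_i$, and let $t$ be uniform on $C_i$ with probability $1/N$. The responses are $y_1=t^p$, $y_2=t^{p+1}$ and, for $l\ge3$, the indicator $y_l$ of $\bigcup_{i\in\mathcal I_l}C_i$. Define
$$\phi_i:=L_i-M\sum_{l\ge3}y_l\quad(i\in\mathcal I_0),\qquad\phi_i:=L_iy_l\quad(i\in\mathcal I_l,\ l\ge3).$$
The Lagrange polynomials of each index set sum to one, so
$$\sum_{i\in\mathcal I_0}\phi_i+(2p+1)M\sum_{i\notin\mathcal I_0}\phi_i=1. \tag{A.1}$$
Let $1/\gamma$ be the sum of the coefficients in (A.1). Since $\phi_i(t_k)\le0$ for $k\ne i$, we may take the intervals so short that $\phi_i<\gamma$ on $C_k$ whenever $k\ne i$.

Fix $\mathbb B$. Let $\pi_l\in\mathcal P_{p-1}$ be the fit of $y_l$, and let $f_l:=y_l-\pi_l$. The space
$$\mathcal T:=\{g_1f_1+g_2f_2:g_1,g_2\in\mathcal P_{p-1}\}\subset\mathcal P_{2p}$$
consists of tests of rank at most two.

Suppose first that $D:=\gcd(f_1,f_2)$ has degree $k\ge1$. The map $(g_1,g_2)\mapsto(g_1f_1+g_2f_2)/D$ takes values in $\mathcal P_{2p-k}$, and its kernel has dimension $k-1$. It is therefore onto. As $k\le p$, we get $-D^2\in\mathcal T$, and the depth is zero.

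If $f_1$ and $f_2$ are coprime, then $\mathcal T$ has dimension $2p$. It is thus the kernel of a linear functional $\nu$ on $\mathcal P_{2p}$. If $\nu(1)=0$, then $-1\in\mathcal T$ and the depth is again zero. Otherwise, normalize so that $\nu(1)=1$.

Let $\hat\phi_i\in\mathcal P_{2p}$ be obtained from $\phi_i$ by replacing each $y_l$ with $\pi_l$. The $\hat\phi_i$ also satisfy (A.1), so $\nu(\hat\phi_i)\ge\gamma$ for some $i$. For this $i$,
$$\phi_i-\nu(\hat\phi_i)=(\phi_i-\hat\phi_i)+\big(\hat\phi_i-\nu(\hat\phi_i)\big)$$
is the sum of a test of rank at most one and an element of $\mathcal T$. It is negative on every $C_k$ with $k\neq i$. Hence $RD_3(\mathbb B,\mathrm P)\le1/N$. □

PROOF OF LEMMA 4.1. Choose $H\subset F$ such that $(\mathbf v_c)_{c\in H}$ is a basis of $E_F:=\operatorname{span}\{\mathbf v_c:c\in F\}$. For $c\in H$, let $\chi_c$ equal $1$ to the left of $c$ and $-1$ to its right. Its constant value on $c$ will be chosen later. Put $\chi:=\prod_{c\in H}\chi_c$ and $\varepsilon':=\varepsilon\chi$ on $A'$. Then $\operatorname{var}(\varepsilon')\le p-r'$.

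Choose a linear extension operator $\mathcal E:\mathcal Y|_{A'}\to\mathcal Y|_A$ with $\mathcal E\mathbb I_c=\mathbb I_c$ for all $c\in A'$. Let $\Phi'$ be $\Phi\mathcal E$ modulo $E_F$. This defines a problem of level $j$ with the stated functions $\operatorname{rk}'$ and $\kappa'$.

Let $f'\in\ker\Phi'$ and $\operatorname{var}(\sigma')\le r'-1$. Adding to $\mathcal Ef'$ a step function supported on $F$, we obtain an extension $f\in\ker\Phi$ of $f'$. Extend $\sigma'$ to $A$, constantly on each cell of $F$ and without new sign changes.

Consider the relations $\sum_{c\in F}z_c\mathbf v_c=\mathbf 0$. The coefficients on $F\setminus H$ are arbitrary. Each coefficient on $H$ is a linear form in them, and this form is non-zero because $F$ is cyclic. We can thus choose a relation with no zero coefficient and with $\operatorname{sign}z_c=\chi\sigma'$ on $F\setminus H$. Now choose the value of $\chi_c$ on each $c\in H$ so that this equality holds on $H$ too.

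Then $\sigma:=\chi\sigma'$ has at most $r-1$ sign changes. The function $\tilde f:=f+M\sum_{c\in F}z_c\varepsilon\mathbb I_c$ lies in $\ker\Phi$, and $\varepsilon\sigma\tilde f>0$ on $F$ for large $M$. On $A'$, we have $\varepsilon\sigma\tilde f=\varepsilon'\sigma'f'$. □

PROOF OF LEMMA 4.2. (i) Take $g\in\mathcal P_{p-r}$ whose sign is $\varepsilon$ almost everywhere on $A$. Some non-zero $h\in\mathcal P_r$ satisfies $\Phi(gh)=\mathbf 0$, and $h$ has at most $r$ sign changes on $A$. If it has exactly $r$, reverse its sign on the smallest of the $r+1$ resulting parts of $A$. This gives the required $\sigma$.

(ii) Let $U$ be the set of coloops of $A$. Then $\kappa(U)\ge|U|$. If $\kappa(U)\ge1$, apply Lemma 4.1 with $F=A\setminus U$, and then apply (i).

Otherwise, $A$ is cyclic of rank $r$. Choose a basis $H\subset A$ and an atom $c_0\in H$, and put $\chi:=\prod_{c\in H\setminus\{c_0\}}\chi_c$. As in the previous proof, there is a relation whose signs agree with $\chi$ on all atoms except possibly $c_0$. Since $\operatorname{var}(\chi)\le r-1$, the cost is at most $2^{-J}$. □

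The proof of Lemma 4.3 uses three known results.

**Fact 1** (Rado [14]). Subspaces $E_1,\dots,E_k$ contain linearly independent vectors $\mathbf z_i\in E_i$ if and only if $\dim\sum_{i\in K}E_i\ge|K|$ for every $K\subset\{1,\dots,k\}$.

**Fact 2** (Gantmacher and Krein [4]; see also [8]). Consider a real matrix with $r$ rows and rank $r$. Suppose that every non-zero vector in its kernel has at least $r$ sign changes for some assignment of signs to its zero entries. Then all its non-zero $r\times r$ minors have the same sign.

**Fact 3** (Oh [12]; see also Section 5 of [2]). For a matrix as in Fact 2, a set $H$ of $r$ columns is a basis if and only if $|H\cap I|\le\operatorname{rk}(I)$ for every cyclic interval $I$ of columns. Here a cyclic interval is an interval or the complement of one.

PROOF OF LEMMA 4.3. Put $\eta:=1/\lambda$ and $L:=\lambda^5$. Since $\kappa(A)=r\ge1$, condition 3 gives $n>\Lambda$. Condition 2 and the inequality $z^\eta\le1-\eta(1-z)$, valid for $0\le z\le1$, give
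$$\operatorname{rk}(T)\ge(1+\eta/4)\rho|T|\qquad\text{if }|T|\le3n/4, \tag{A.2}$$
$$\kappa(U)\le(1-\eta/2)\rho|U|\qquad\text{if }|U|\le n/2. \tag{A.3}$$

*Step 1: the active cells.* Consider the $q^2$ classes $S_{x,y}:=\{c\in A:Q_c(x)=y\}$. Each cell belongs to $q$ classes, and each pair of cells to fewer than $\lambda$ classes. Call two cells *close* if they are fewer than $L^2$ positions apart in $A$. There are at most $nL^2$ close pairs.

For a given class, let $a$ be its size and $a'$ its number of close pairs. The average of $a-qa'/(2\lambda L^2)$ over the classes is at least $n/(2q)$. Hence some class $S=S_{x,y}$ satisfies
$$a\ge n/(2q)\ge\lambda^{10},\qquad a'\le2\lambda^{-10}a.$$
Call its cells *active*.

Cut $A$ into *segments* immediately before each active cell. The number $\beta$ of segments with fewer than $L^2$ cells satisfies
$$\beta\le a'+2\le4\lambda^{-10}a.$$
Since $(a-\beta)L^2\le n$, we also have $a\le2n\lambda^{-10}$.

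*Step 2: pruning.* We build a set $F$, starting from $F=\emptyset$. Given $F$, call a segment *short* if it has fewer than $L$ cells outside $F$, and *long* otherwise. Cells outside $F$ that lie in short segments are *crowded* and have weight $w=1$. The other cells outside $F$ have weight $w=(1+\eta/8)\rho<1$.

Suppose that some $T\subset A\setminus F$ with $|T|\le n/2$ satisfies
$$\operatorname{rk}(F\cup T)-\operatorname{rk}(F)<w(T).$$
Add an inclusion-minimal such $T$ to $F$, update the weights, and repeat. Since weights are at most one, minimality shows that no cell of $T$ is a coloop of $F\cup T$. Thus $F$ remains cyclic.

A short segment remains short, and it contributes fewer than $L$ cells of weight one to $F$. The number of short segments is at most $\beta+2|F|/L^2$. After each addition, therefore,
$$\operatorname{rk}(F)\le(1+\eta/8)\rho|F|+L\beta+2|F|/L.$$
If $|F|\le3n/4$, compare this with (A.2) and use $\eta\rho/8-2/L\ge\lambda^{-4}/64$. We obtain
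$$|F|\le64\lambda^9\beta\le a/4.$$
In particular $|F|\le n/4$, so $|F|\le3n/4$ still holds after the next addition. By induction, $|F|\le a/4$ when the process stops.

At that point, there are at most $a/4$ short segments. Consequently, *some active cell outside $F$ lies in a long segment*. Moreover, $|F|$ and the number of crowded cells are each at most $n\lambda^{-5}/2$.

In particular $\operatorname{rk}(F)<r$, and Lemma 4.1 yields a problem $(A',r',\varepsilon',\Phi')$. It suffices to bound its cost, which we may assume to be positive. From now on, $\mathbf v_c:=\Phi'(\varepsilon'\mathbb I_c)$, and segments are intersected with $A'$. Condition 3 and (A.3) remain valid for subsets of $A'$, and
$$\operatorname{rk}'(T)\ge w(T)\qquad\text{if }|T|\le n/2. \tag{A.4}$$

*Step 3: cutting the long segments.* Let the long segments have $n_1,n_2,\dots$ cells. Cut the $i$th one into $k_i$ consecutive *parts* whose sizes differ by at most one, where
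$$|k_i-\rho n_i|\le\Delta_i:=\eta\rho n_i/50.$$
Each part then has between $(1-\eta/20)/\rho$ and $(1+\eta/20)/\rho$ cells. In particular, its weight exceeds one.

We have $\Delta_i\ge4$. Even if the parity of each $k_i$ is prescribed, $\sum k_i$ can therefore be any integer of the resulting parity within $\sum\Delta_i/2\ge n\lambda^{-4}/800$ of $\rho\sum n_i$. Also, $|r'-\rho\sum n_i|\le n\lambda^{-5}$. Hence

(∗) *$\sum k_i$ can be any integer within $n\lambda^{-5}$ of $r'$, subject only to the parities prescribed.*

*Step 4: the active and crowded cells are independent.* By condition 3, the vectors $\mathbf v_c$, $c\in A'$, have rank $r'$ and $A'$ has no coloop. The relations without zero coefficients are thus dense among all relations. Each of them has at least $r'$ sign changes, because the cost is positive. Facts 2 and 3 therefore apply to the matrix with columns $\mathbf v_c$.

By (∗), we can partition $A'$ into exactly $r'$ pieces, each being a part or a single crowded cell. Let $H$ be the set of first cells of the pieces. It contains all crowded cells and all active cells of $A'$. We check the criterion of Fact 3 for a cyclic interval $I$.

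Suppose that $|I|\le n/2$ and $|H\cap I|=i\ge1$. Then $I$ contains $i-1$ whole pieces and at least one more cell. So $w(I)>i-1$, and (A.4) gives $\operatorname{rk}'(I)\ge i$.

Suppose instead that $|I|>n/2$, and put $U:=A'\setminus I$. We need $|H\cap U|\ge\kappa(U)$. This is trivial for $|U|\le\Lambda$. For $|U|>\Lambda$, (A.3) gives
$$|H\cap U|\ge(1-\eta/20)\rho|U|-1\ge(1-\eta/2)\rho|U|\ge\kappa(U).$$

Hence $(\mathbf v_c)_{c\in H}$ is a basis.

*Step 5: the spikes.* Let $\xi_{x',y'}$, $(x',y')\in\mathbb F_q^2$, be independent standard normal variables, and put $\psi(c):=\sum_{x'}\xi_{x',Q_c(x')}$. For any $\lambda$ distinct cells, the covariance matrix of the $\psi(c)$ has diagonal entries $q$ and off-diagonal entries in $[0,\lambda)$. Its extreme eigenvalues thus have ratio at most two. Bounding the Gaussian density shows that any given sign pattern on these cells has probability at most $2^{\lambda/2}2^{-\lambda}$.

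Since $2n2^{-\lambda/2}<1$, we can fix a realization in which $\psi$ does not vanish and $\varepsilon'\psi$ never has constant sign on $\lambda$ consecutive members of $S\cap A'$.

Let $e_l$ equal $\psi(c)$ on the $l$th atom of each $c\in S\cap A'$, and zero elsewhere on $A'$. By (d), $e_l\in\mathcal Y|_{A'}$. Furthermore,
$$\sum_l\Phi'(e_l)=\sum_{c\in S\cap A'}\varepsilon'(c)\psi(c)\mathbf v_c.$$
Some active cell of $A'$ is not crowded. By Step 4, this sum therefore lies outside the span of the vectors of the crowded cells. We fix $e=e_l$ such that
$$\Phi'(e)\notin\operatorname{span}\{\mathbf v_c:c\text{ crowded}\}. \tag{A.5}$$

*Step 6: the blocks.* We construct a sign function $\sigma$ on $A'$ with exactly $r'$ sign changes. The *anchors* are the crowded cells and the first cells of the long segments. Every active cell of $A'$ is an anchor. Signs are assigned as follows.

- Each active anchor receives the sign of $\varepsilon'\psi$.
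- Each other anchor receives the sign opposite to that of the preceding anchor, or $+1$ if there is none.
- The parts of a long segment alternate in sign, starting with the sign of its anchor. The parity of $k_i$ is prescribed so that the last part and the next anchor have opposite signs.

We also require the last cell of $A'$ to have $(-1)^{r'}$ times the sign of the first. If it lies in a long segment, this prescribes the parity of the last $k_i$. If it is crowded, this requirement overrides the first two rules for that one cell.

The *blocks* are the maximal runs of cells of constant sign. By Step 5, at most $\lambda+1$ consecutive anchors share a sign. A block is thus either a run of at most $\lambda+1$ crowded cells, or a part preceded by at most $\lambda$ crowded cells. The number of blocks of the first kind does not depend on the choice of the $k_i$, and the total number of blocks has the parity of $r'+1$. By (∗), we can choose the $k_i$ so that there are exactly $r'+1$ blocks $I_0,\dots,I_{r'}$.

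Each block has at most $(1+\eta/10)/\rho$ cells, of which at most $\lambda+1$ are active. Its weight is at least one, with equality only if it is a single crowded cell. Finally, $\varepsilon'\sigma e\ge0$, except possibly on one atom.

*Step 7: general position.* Put $E_k:=\operatorname{span}\{\mathbf v_c:c\in I_k\}$ and $E_K:=\sum_{k\in K}E_k$. We claim that
$$\dim E_K\ge|K|\quad\text{if }|K|\le r',\qquad\dim\big(E_K+\mathbb R\Phi'(e)\big)\ge|K|+1\quad\text{if }|K|\le r'-1. \tag{A.6}$$

Let $T:=\bigcup_{k\in K}I_k$. If $|T|\le n/2$, then (A.4) gives $\dim E_K\ge|K|$. The inequality is strict unless all these blocks are single crowded cells, and in that case (A.5) applies.

If $|T|>n/2$, then $U:=A'\setminus T$ consists of $i=r'+1-|K|$ blocks, and $\dim E_K=r'-\kappa(U)$. For $|U|\le\Lambda$, this dimension equals $r'$. For $|U|>\Lambda$, we have $i\ge\rho\Lambda/2\ge5\lambda$, so (A.3) gives
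$$\kappa(U)\le(1-\eta/2)(1+\eta/10)\,i\le i-2.$$
This proves (A.6).

Let $h_k:=\varepsilon'\sigma\sum_{c\in I_k}\omega_c\mathbb I_c$, with all $\omega_c>0$. By (A.6) and Fact 1, the determinant of any $r'$ of the vectors
$$\Phi'(h_0),\ \dots,\ \Phi'(h_{r'}),\ \Phi'(e)$$
is a non-zero polynomial in the $\omega_c$. Choose positive $\omega_c$ for which none of these determinants vanishes.

*Step 8: saving a sign change.* Up to scale, there is a unique relation $\sum_k\alpha_k\Phi'(h_k)=\mathbf 0$, and no $\alpha_k$ vanishes. If the $\alpha_k$ had different signs, then $\varepsilon'\sum_k\alpha_kh_k$ would have at most $r'-1$ sign changes, and the cost would be zero. So we may take all $\alpha_k>0$.

The solutions $\boldsymbol\mu$ of $\Phi'(e+\sum_k\mu_kh_k)=\mathbf 0$ form a line with direction $\boldsymbol\alpha$. By Step 7, no solution has two zero coordinates. Hence some solution has exactly one negative coordinate, say $\mu_i$, while all others are positive.

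Take $f:=e+\sum_k\mu_kh_k$, and let $\sigma^*$ be $\sigma$ reversed on $I_i$. Then $\operatorname{var}(\sigma^*)\le r'-1$. Moreover, $\varepsilon'\sigma^*f>0$, except possibly on the atoms of $I_i$ where $e\neq0$ and on the exceptional atom of Step 6. The cost is therefore at most $(\lambda+2)2^{-J}$. □

PROOF OF THEOREM 4.2. We show, by downward induction on $j\in\{j_0,\dots,J\}$, that every problem of level $j$ with $|A|\le2\ell r$ has cost at most $2\lambda2^{-J}$. Applied to $A=[0,1)$, $r=p$, $\varepsilon=1$ and $j=j_0$, this proves the theorem, because $2\lambda2^{-J}<1/(pb)$.

The case $j=J$ is Lemma 4.2(ii), so let $j<J$. For $U\subset A$, let $\bar U$ be the union of $U$ and the coloops of $A\setminus U$. Then $A\setminus\bar U$ is cyclic, and
$$\kappa(\bar U)-\kappa(U)=|\bar U|-|U|.$$

*Case 1: some $U$ satisfies $\kappa(U)\ge1$ and $|U|\le\ell\kappa(U)$.* The same then holds for $\bar U$. Apply Lemma 4.1 with $F=A\setminus\bar U$, and halve each remaining cell. There are now at most $2\ell r'\le2\ell p$ cells, so the new problem is of level $j+1$ by (b). The induction hypothesis applies.

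In the remaining cases, $\kappa(U)\le|U|/\ell$ for all $U$.

*Case 2: some $U$ satisfies $\kappa(U)\ge1$ and $|U|\le\Lambda$.* Then $|\bar U|\le\Lambda+|\bar U|/\ell$, so $|\bar U|\le2\Lambda$. Lemma 4.1 with $F=A\setminus\bar U$ gives a problem with at most $2\Lambda b$ atoms. It is of level $J$ by (c), and Lemma 4.2(ii) applies.

*Case 3: $\kappa(U)=0$ whenever $|U|\le\Lambda$.* Choose a non-empty $U$ maximizing $\kappa(U)/|U|^{1+1/\lambda}$. Since $\kappa(U)\le|U|/\ell$, increasing both $\kappa(U)$ and $|U|$ by one would increase this ratio. Hence $\bar U=U$. Comparing $U$ with $A$, and using $|A|\le2^\lambda$, we get
$$\frac{\kappa(U)}{|U|}\ge\frac r{|A|}\Big(\frac{|U|}{|A|}\Big)^{1/\lambda}\ge\frac1{4\ell}.$$
The problem given by Lemma 4.1 with $F=A\setminus U$ thus satisfies the three conditions of Lemma 4.3. □

PROOF OF THEOREM 4.1. The lower bound is Proposition 2.1. For the upper bound, put $\lambda:=\max(10^4,\lceil8\log_2m\rceil)$. For $C$ large enough, the assumption ensures that $3\lambda^4p\le m/2$.

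If $m<80\lambda^{84}$, the single-response example from the proof of Theorem 3.1 gives
$$\tau_1(m,p)\le\frac1{p+1}\le\frac{80\lambda^{84}}{mp}.$$

Otherwise, let $b$ be the largest power of two with $80\lambda^{84}b\le m$. Then $2\lambda^3pb\le m^2\le2^{\lambda/4}$, and Theorem 4.2 provides a space $\mathcal Y$ of dimension $m'\le m$. Let $t$ be uniform on $[0,1)$ and $\mathbf X=(1,t,\dots,t^{p-1})'$. Let the first $m'$ coordinates of $\mathbf Y$ form a basis of $\mathcal Y$, the others being zero.

Given $\mathbb B$, define $\Phi(\mathbf u'\mathbf Y):=\mathbb B\mathbf u$ for $\mathbf u\in\mathbb R^{m'}\times\{\mathbf 0\}$. Let $f=\mathbf u'\mathbf Y$ and $\sigma$ be as in Theorem 4.2. Then $\mathbf u\ne\mathbf 0$ and $f=\mathbf u'(\mathbf Y-\mathbb B'\mathbf X)$. Choose $\mathbf a\ne\mathbf 0$ such that $\mathbf a'\mathbf X$ has sign $-\sigma$ almost everywhere. The test with $\mathbb U=\mathbf a\mathbf u'$ gives
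$$RD_1(\mathbb B,\mathrm P)\le\operatorname{Leb}\{\sigma f\le0\}<\frac1{pb}\le\frac{160\lambda^{84}}{mp}.\qquad\square$$
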